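# Sharp Convergence Rates for Constrained Metropolis-Adjusted Langevin Algorithms: Rejection versus Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Metropolis-adjusted Langevin algorithm can enforce a convex constraint by rejecting infeasible proposals or by adding a Moreau–Yosida penalty. We ask which method is faster when both are optimally tuned. For bodies in $\mathbb R^d$ with a fixed ratio $\rho>1$ of outer to inner radius, we prove that at high accuracy the two methods have the same worst-case warm-start mixing time. Up to polylogarithmic factors, it equals
$$\min\Big\{\rho^d,\ d\exp\sqrt{\log^2 d+2\log\rho\,\log(1/\varepsilon)}\Big\},$$
where $\varepsilon$ is the error in total variation. The upper bound rests on a sharp estimate for the mass near corners of each codimension. The lower bound holds for all step sizes and penalty parameters. We also prove that a fixed penalty, followed by one feasibility test at the end of the run, needs only $d^2\,\mathrm{polylog}(d/\varepsilon)$ steps.

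**Keywords:** constrained sampling; Langevin Monte Carlo; local conductance; minimax mixing time; Moreau–Yosida envelope

## 1. Introduction

Langevin algorithms have been adapted to convex constraints by projection [2] and by Moreau–Yosida penalization [3]. Their guarantees are polynomial in $1/\varepsilon$, as are recent bounds for Lipschitz penalties [14]. For smooth unconstrained targets, a Metropolis–Hastings step makes the dependence on $1/\varepsilon$ polylogarithmic [4,5].

Zhu [1] studied two constrained forms of the Metropolis-adjusted Langevin algorithm (MALA). The first rejects infeasible proposals. It was shown to mix in $\tilde O\{d\log(1/\varepsilon)\}$ steps on sufficiently large Euclidean balls. The second adds a penalty and mixes in $\tilde O(d^3\varepsilon^{-2})$ steps on general convex bodies. The preprint [6] states the first rate for general bodies, but its constant depends on the worst-case probability of proposing an infeasible point. The geometric convergence results of [7] also have domain-dependent constants. These works leave a basic question unanswered: *on a general convex body, does the penalty gain anything over rejection, and what is the true cost of each?*

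The closest bounds that are uniform over bodies concern geometric random walks. From a $\beta$-warm start, the classical bound for the plain ball walk contains the factor $d^2(\beta/\varepsilon)^2$ [8,9]. Polylogarithmic dependence on $1/\varepsilon$ is known for other procedures: the speedy walk followed by a correction [10], In-and-Out [11], and hit-and-run [12,13].

In this paper, we determine the worst-case mixing times of both algorithms up to polylogarithmic factors, jointly in the dimension and the accuracy. In particular, we identify the constant in the exponent. The rate comes from balancing two costs. The steps must be short enough that corners of codimension greater than $k$ carry mass less than $\varepsilon$, and diffusion with such steps takes time about $d^2\varepsilon^{-2/k}$. The remaining corners hold the chain for time about $\rho^k$. No choice of penalty improves this balance, unless infeasible outputs may be discarded.

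Section 2 gives the set-up and Section 3 the algorithms. Section 4 states the results and Section 5 discusses their scope. Appendix A contains general tools and Appendix B the proofs.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, $\mathbb B=\mathbb B(0,1)$, and $I(\cdot)$ for an indicator. The vector $Z$ is standard Gaussian with law $\gamma$, and $\varphi_\sigma$ is the density of $\sigma Z$. Unless stated otherwise, $c,C>0$ are absolute constants that may change between lines. The symbols $\tilde O,\tilde\Theta$ hide powers of the logarithm $\Lambda$ defined in (1).

## 2. Preliminaries and Problem Set-Up

### 2.1. Problem Set-Up

Let $d\ge2$. The target $\Pi^*$ has density proportional to $e^{-U(x)}I(x\in\mathcal X)$.

**Assumption 1.** *$U:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *$\mathcal X$ is compact and convex, and $\mathbb B(x^*,r)\subset\mathcal X\subset\mathbb B(x^*,R)$.*

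Both assumptions hold throughout. For $\beta\ge2$ and $\varepsilon\in(0,1/2)$, put
$$\rho=\frac Rr,\quad \delta=\frac\varepsilon\beta,\quad H=R|\nabla U(x^*)|+LR^2,\quad D=d+H,\quad \Lambda=C_0\log\frac{D\rho}{\delta}.\tag{1}$$
Here $C_0$ is a large absolute constant, chosen after all other absolute constants.

### 2.2. Mixing and Isoperimetry

An initial law $\mathbb P^0$ is $\beta$-warm if $\mathbb P^0\le\beta\Pi^*$. With $\mathbb P^n$ the law after $n$ steps, the mixing time is
$$\tau(\varepsilon;\mathbb P^0,\Pi^*)=\inf\{n:\|\mathbb P^n-\Pi^*\|_{\rm TV}\le\varepsilon\}.$$
The Cheeger constant $\psi(\mu)$ of a law $\mu$ is the largest number such that
$$\mu(S_3)\ge\psi(\mu)\operatorname{dist}(S_1,S_2)\min\{\mu(S_1),\mu(S_2)\}\tag{2}$$
for every partition $(S_1,S_2,S_3)$ of its support. Write $\psi=\psi(\Pi^*)$. We always have $\psi\ge1/R$ [8]. If $U$ is $m$-strongly convex, then also $\psi\ge c\sqrt m$ [1, Lemma A2].

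## 3. The Constrained Langevin Algorithms

For a potential $V$ and step size $h$, let $\phi_h(\cdot\mid x)$ be the density of $\mathcal N\{x-h\nabla V(x),2hI_d\}$, and put $\sigma=\sqrt{2h}$. MALA moves from $x$ to $y$ with density
$$p(x,y)=\min\{\phi_h(y\mid x),\ \phi_h(x\mid y)e^{V(x)-V(y)}\},$$
and otherwise stays at $x$. As in the analysis of [1], all chains are lazy: each update is skipped with probability $1/2$.

**Algorithm R (rejection).** Run MALA with $V=U$, rejecting every proposal outside $\mathcal X$.

**Algorithm P (penalty).** For $\lambda>0$, run MALA on $\mathbb R^d$ with $V=U+\operatorname{dist}(\cdot,\mathcal X)^2/(2\lambda)$. Its stationary law is denoted by $\Pi^{*,\lambda}$.

**Algorithm PR (penalty, then rejection).** Run Algorithm P for $n$ steps. Return the last state if it lies in $\mathcal X$. Otherwise restart from an independent initial sample.

Algorithm R is Algorithm 2 of [1] applied to a general body, and Algorithm P is Algorithm 4 of [1]. We regard Algorithm R as the case $\lambda=0$. Correcting a softened target afterwards, as Algorithm PR does, is an old idea [15,16].

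For $x,y\in\mathcal X$, the density $p(x,y)$ does not depend on $\lambda$. Define
$$\ell(x)=\mathbb P(x+\sigma Z\in\mathcal X),\qquad \mathcal E(g)=\frac14\int_{\mathcal X}\int_{\mathcal X}\{g(x)-g(y)\}^2p(x,y)\,dy\,\Pi^*(dx).$$
These are the local conductance and the Dirichlet form of Algorithm R.

## 4. Theoretical Results

### 4.1. Properties of the Markov Chains

The first lemma bounds the mass of the points at which the chain is likely to stall.

**Lemma 1.** *(i) If $\sigma\le r/(D\sqrt\Lambda)$, then $\Pi^*(\ell<\eta)\le C\eta$ for all $\eta\ge e^{-\Lambda}$.*

*(ii) If $1\le k\le d$ is an integer and $\sigma\le cr/(k^8\rho^2\Lambda^2D)$, then*
$$\Pi^*\big(\ell<ck^{-1/2}\rho^{1-k}\big)\le\big(Ck^8\rho^2\Lambda D\sigma/r\big)^{k+1}I(k<d)+Ce^{-\Lambda}.$$

**Remark 1.** Boundary points with a $(k+1)$-dimensional normal cone form a set of codimension at least $k+1$ [17]. Part (ii) is a quantitative counterpart, in the spirit of quantitative stratification [18]. The base $\rho$ must be exact for our purpose, since replacing it by $C\rho$ would change the final exponent.

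The next lemma shows that the diffusion time and the holding time add.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $e^{-\Lambda/8}\le\sigma/r\le1/(4D\sqrt\Lambda)$ and $\Pi^*(\ell<\eta)\le c_0\delta$, where $0<\eta\le1$. From any $\beta$-warm start, Algorithm R is within $\varepsilon/2$ of $\Pi^*$ after*
$$C\left\{\frac{\Lambda^3}{\psi^2\sigma^2}+\frac{\Lambda^4\rho^2}{\eta}\right\}\ \text{steps.}$$

For lower bounds we adapt the test-function method of [5] to chains that can leave $\mathcal X$.

**Lemma 3.** *Let $g:\mathcal X\to[-1/2,\beta-1]$ have $\Pi^*$-mean zero, with $\|g\|_2^2\ge8\varepsilon\|g\|_\infty>0$ in $L^2(\Pi^*)$. For every $h>0$ and $\lambda\ge0$, the start $\mathbb P^0=(1+g)\Pi^*$ satisfies*
$$\tau(\varepsilon;\mathbb P^0,\Pi^*)\ge\frac{\|g\|_2^2}{2\mathcal E(g)+4\varepsilon\|g\|_\infty^2I(\lambda>0)}.$$

### 4.2. Mixing Time Bounds of the Markov Chains

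**Theorem 1.** *From every $\beta$-warm start, the following bounds hold for Algorithm R, and for Algorithm P with all sufficiently small $\lambda$.*

*(i) If $\sigma=r/(4D\sqrt\Lambda)$, then*
$$\tau(\varepsilon;\mathbb P^0,\Pi^*)\le C\Lambda^4\left\{\frac{D^2}{r^2\psi^2}+\frac{\rho^2}{\delta}\right\}.$$

*(ii) Let $1\le k\le d$. Put $\delta_k=\delta^{1/(k+1)}$ for $k<d$, and $\delta_d=1$. If $\sigma=c_1r\delta_k/(k^8\rho^2\Lambda^2D)$ for a small absolute constant $c_1$, then*
$$\tau(\varepsilon;\mathbb P^0,\Pi^*)\le Ck^{16}\Lambda^7\left\{\frac{\rho^4D^2}{r^2\psi^2\delta_k^2}+\rho^{k+1}\right\}.$$

For $\rho>1$, let $k^*$ be the positive solution of $\rho^k=d^2\delta^{-2/k}$, and define
$$\mathcal T=\rho^{\min(k^*,d)}=\min\Big\{\rho^d,\ d\exp\sqrt{\log^2d+2\log\rho\,\log(\beta/\varepsilon)}\Big\}.\tag{3}$$

**Theorem 2.** *Fix $\rho_*>1$ and $H_*<\infty$. There are $c,\varepsilon_0>0$, depending only on these numbers, with the following property. Let $\rho\ge\rho_*$ and $H\le H_*$, and consider either*

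*(i) Algorithm R, with $\varepsilon\le\varepsilon_0/\log d$ and any $\beta\ge2$; or*

*(ii) Algorithm P, with $\varepsilon\le\min\{\varepsilon_0,(d\rho)^{-4}\}$ and $\beta=2$.*

*Then there is a single body satisfying Assumption 2 on which, for every $h>0$ and, in case (ii), every $\lambda>0$, some $\beta$-warm start satisfies*
$$\tau(\varepsilon;\mathbb P^0,\Pi^*)\ge\frac{c\,\mathcal T}{\rho^4\Lambda^5}.$$

For either algorithm, define the worst-case optimally tuned mixing time
$$\tau^*=\sup_{\mathcal X,\,U:\ H\le H_*}\ \ \inf_{\text{tuning}}\ \ \sup_{\mathbb P^0\le\beta\Pi^*}\tau(\varepsilon;\mathbb P^0,\Pi^*).$$
The tuning is $h$ for Algorithm R and $(h,\lambda)$ for Algorithm P.

**Corollary 1.** *Fix $\rho>1$ and $H_*$. In the respective ranges of Theorem 2, both algorithms satisfy*
$$c\Lambda^{-5}\,\mathcal T\le\tau^*\le C\Lambda^{23}\,\mathcal T,$$
*where $c,C$ depend only on $\rho$ and $H_*$.*

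**Remark 2.** Take $\beta=2$, fix $\rho$ and $A>0$, and let $d\to\infty$.

- If $\varepsilon=d^{-A}$, then $\mathcal T$ has order $d^2$, whatever the value of $A$.
- If $\log(1/\varepsilon)=A\log^2d$, then $\mathcal T$ has order $d^{\,1+\sqrt{1+2A\log\rho}}$.
- If $\log^2d\ll\log(1/\varepsilon)\ll d^2$, then $\log\mathcal T\sim\sqrt{2\log\rho\,\log(1/\varepsilon)}$.

Theorem 2 applies to $U(x)=|x|^2/2$ with $x^*=0$, $r=1$ and $R=2$. Hence the constants in [6, Theorem 2] cannot be uniform over dimensions and bodies.

**Theorem 3.** *Take $\lambda=r^2/D^2$, $\sigma=r/(D\Lambda)$ and $n\ge C\Lambda^4\{1+D^2/(r\psi)^2\}$. With $\beta$-warm initial samples, Algorithm PR uses at most $C$ runs in expectation, and its output is within $\varepsilon$ of $\Pi^*$ in total variation.*

**Remark 3.** The step size in Theorem 3 is $h=\lambda/(2\Lambda^2)$. It is larger, by a factor of about $\sqrt d$, than the general smoothness theory [5] allows. Table 1 compares the rates.

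**Table 1.** Total variation rates for fixed $r<R$ and fixed regularity constants of $U$.

| Algorithm | Start | Rate |
|---|---|---|
| P, strongly convex $U$ [1] | Gaussian | $\tilde O(d^3\varepsilon^{-2})$ |
| Plain ball walk, $U=0$ [8,9] | 2-warm | $\tilde O(d^2\varepsilon^{-2})$ |
| R and P (Corollary 1) | 2-warm | $\tilde\Theta(\mathcal T)$ |
| PR (Theorem 3) | 2-warm | $\tilde O(d^2)$ |

## 5. Discussion and Conclusions

In the worst case and at high accuracy, the penalty alone gains nothing over rejection. It becomes useful when the chain may keep a constant fraction of its mass outside the body and the constraint is tested only at the end.

The results concern warm starts and step sizes that are fixed during a run. The powers of $\Lambda$ are not optimized, and the upper and lower bounds also differ by a fixed power of $\rho$ when $\rho$ grows. The lower bound for Algorithm P is proved only for $\varepsilon\le(d\rho)^{-4}$. For uniform targets, Theorem 3 matches the $\tilde O(d^2r^{-2}\psi^{-2})$ step counts of [11–13] and does not improve them.

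## Appendix A. Some Basic Tools

By translation and scaling, we take $x^*=0$, $r=1$ and $R=\rho$ in both appendices. Then $G:=\sup_{\mathcal X}|\nabla U|$ satisfies $G\rho\le H$, and $L\le H$. Let $\xi\ge0$ be a random variable with $\mathbb P(\xi>u)=e^{-u^2/2}$.

**Standard geometric facts.** Let $K$ be a convex body.

(F1) If $\gamma(A)\ge e^{-u^2/2}$, then $\gamma(A+u\mathbb B)\ge1/2$, by Gaussian isoperimetry.

(F2) The function $y\mapsto\int_K\varphi_b(y-x)\,dx$ is log-concave, by Prékopa's theorem. It is at most $\exp\{-\operatorname{dist}(y,K)^2/(2b^2)\}$, by comparison with a half-space.

(F3) A circular cone of half-angle $\theta<\pi/2$ in $\mathbb R^k$ has Gaussian measure between $ck^{-1/2}\sin^{k-1}\theta$ and $\sin^{k-1}\theta$.

(F4) Let $\mathbf Z$ be a $d\times n$ standard Gaussian matrix, with $n\le d$. Let $K_{\mathbf Z}$ be the projection of $K$ onto the orthogonal complement of the range of $\mathbf Z$. For $a>0$,
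$$\mathbb E\big[\det(\mathbf Z^{\rm T}\mathbf Z)^{1/2}\operatorname{vol}_{d-n}(K_{\mathbf Z})\big]\le n!\,a^{-n}\operatorname{vol}(K+a\mathbb B).$$
To see this, let $v_i$ be the volume of the $i$-dimensional unit ball. The two factors are independent, and the first has mean $(2\pi)^{-n/2}n!\binom dnv_d/v_{d-n}$. By the Steiner and Kubota formulas [23], $\operatorname{vol}(K+a\mathbb B)$ is a polynomial in $a$ with nonnegative coefficients. Its coefficient of $a^n$ is $\binom dn(v_d/v_{d-n})\,\mathbb E\operatorname{vol}_{d-n}(K_{\mathbf Z})$.

**Lemma A1.** *Let $\mathcal X_t=\{x\in\mathcal X:U(x)\le t\}$. For $a\ge0$,*
$$\int_{\mathbb R}\operatorname{vol}(\mathcal X_t+a\mathbb B)e^{-t}\,dt\le e^{2Da}\int_{\mathcal X}e^{-U}.\tag{A1}$$
*Consequently, suppose that $f\ge0$ and a random variable $\zeta\ge0$ satisfy $\int_Kf\le M\,\mathbb E\operatorname{vol}(K+\zeta\mathbb B)$ for every convex body $K\subset\mathcal X$. Then $\int f\,d\Pi^*\le M\,\mathbb Ee^{2D\zeta}$.*

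**Proof.** If $x\in\mathcal X_t$ and $u\in\mathbb B$, then $(x+au)/(1+a)$ lies in $\mathcal X$ and within $2a\rho$ of $x$. Thus $\mathcal X_t+a\mathbb B\subset(1+a)\mathcal X_{t+2aH}$, which gives (A1). For the consequence, use $\int_{\mathcal X}fe^{-U}=\int e^{-t}\int_{\mathcal X_t}f\,dx\,dt$. □

**Transition densities.** For convex $V$, put $\mathcal B(y,x)=V(y)-V(x)-\langle\nabla V(x),y-x\rangle$. Expanding the squares in $p$ and using the monotonicity of $\nabla V$ gives
$$\frac{p(x,y)}{\varphi_\sigma(y-x)}\ge\exp\Big[-\tfrac12\langle\nabla V(x),y-x\rangle-\tfrac{\sigma^2}8\max\{|\nabla V(x)|,|\nabla V(y)|\}^2-\mathcal B(y,x)\Big].\tag{A2}$$
For bounded $F$, let $\Gamma(x)=\int\{F(x)-F(y)\}^2p(x,y)\,dy$, integrated over the state space. The stationary mean of $\Gamma$ is four times the Dirichlet form of $F$. By the triangle inequality,
$$\{F(x)-F(x')\}^2\int\min\{p(x,y),p(x',y)\}\,dy\le2\Gamma(x)+2\Gamma(x').\tag{A3}$$

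The next lemma is a functional form of the conductance argument of [8].

**Lemma A2.** *Let $f$ and $g\ge0$ be bounded. Suppose that $|f(x)-f(x')|\le g(x)+g(x')$ for all $x,x'$ in the support of $\mu$ with $|x-x'|\le\Delta$. Then $\operatorname{Var}_\mu f\le24A^2\int g^2d\mu$, where $A=1+1/\{\psi(\mu)\Delta\}$.*

**Proof.** We may assume that $f$ has median zero. For $u>0$, the sets $\{f-g>u\}$ and $\{f+g<u\}$ are at distance at least $\Delta$. Each has measure at least $\mu(f>u)-\mu(|f-u|\le g)$. Hence (2) gives $\mu(f>u)\le A\mu(|f-u|\le g)$, and the same holds for $-f$.

Multiplying by $2u$ and integrating yields $\int f^2d\mu\le4A\int g(|f|+g)\,d\mu$. Now use $4Ag|f|\le f^2/2+8A^2g^2$. □

We also need a weak Poincaré argument [20]. Running it in $L^q$ with $q$ close to one (compare [21]) allows an error term of order $\varepsilon/\beta$ instead of $(\varepsilon/\beta)^2$.

**Lemma A3.** *Let a lazy $\mu$-reversible chain have Dirichlet form $\mathcal E$. Suppose that, for some $\alpha\ge1$ and all bounded $F$,*
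$$\operatorname{Var}_\mu F\le\alpha\,\mathcal E(F)+\frac{\varepsilon}{60\beta}\|F\|_\infty^2.$$
*Then any start $\mathbb P^0\le\beta\mu$ is within $\varepsilon/2$ of $\mu$ at all times $n\ge C\alpha\log^2(\beta/\varepsilon)$.*

**Proof.** Write $a^{\langle s\rangle}=\operatorname{sgn}(a)|a|^s$, and let $q=1+1/\log(\beta/\varepsilon)\in(1,2)$. Put $g_n=d\mathbb P^n/d\mu-1$, $N_n=\int|g_n|^qd\mu$ and $F=g_n^{\langle q/2\rangle}$.

For $M=\max(|a|,|b|)$, the second derivative of $|\cdot|^q$ is at least $(q-1)M^{q-2}$ on $[-M,M]$. Also $|a^{\langle q/2\rangle}-b^{\langle q/2\rangle}|\le2|a-b|M^{q/2-1}$. Therefore
$$\frac{|a|^q+|b|^q}2-\Big|\frac{a+b}2\Big|^q\ge\frac{q-1}{32}\big(a^{\langle q/2\rangle}-b^{\langle q/2\rangle}\big)^2.$$
Laziness and Jensen's inequality now give $N_n-N_{n+1}\ge c(q-1)\mathcal E(F)$.

We claim that $\operatorname{Var}_\mu F\ge N_n/10$. Rescale so that $\int F^2d\mu=1$, and let $\bar F$ and $v^2$ be the mean and variance of $F$. Since $\int F^{\langle2/q\rangle}d\mu=0$,
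$$1-v^2\le|\bar F|^{2/q}\le2\int|F-\bar F|\max(|F|,1)\,d\mu\le2\sqrt2\,v.$$
Thus $v\ge\sqrt3-\sqrt2$, which proves the claim.

Finally, $\|F\|_\infty^2\le\beta^q$, so the error term in the hypothesis is at most $e\varepsilon^q/60\le\varepsilon^q/20$. As long as $N_n\ge\varepsilon^q$, we obtain $N_{n+1}\le\{1-c(q-1)/\alpha\}N_n$. The sequence $N_n$ is nonincreasing, $N_0\le\beta^q$, and $\|\mathbb P^n-\mu\|_{\rm TV}\le N_n^{1/q}/2$. The result follows. □

## Appendix B. Proofs

### B.1. Proof of Lemma 1

**Part (i).** We combine (F2) with the growth of parallel volumes, as in [11]. Let $K\subset\mathcal X$ be a convex body, let $\ell_K(x)=\mathbb P(x+\sigma Z\in K)\le\ell(x)$, and put $s=1-1/\Lambda$. By (F2), the function $\ell_K^{-s}$ is convex. Jensen's inequality and (F2) give
$$\int_K\ell^{-s}\le\int_K\mathbb E\,\ell_K(x+\sigma Z)^{-s}dx=\int_{\mathbb R^d}\ell_K^{1/\Lambda}\le\mathbb E\operatorname{vol}(K+\sigma\sqrt\Lambda\,\xi\mathbb B).$$
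Lemma A1 yields $\int\ell^{-s}d\Pi^*\le C$. Markov's inequality finishes the proof, since $\eta^s\le e\eta$ for $\eta\ge e^{-\Lambda}$.

**Part (ii).** Put
$$s=3\sqrt k\,\sigma,\qquad\vartheta=\frac1{24k\rho\sqrt\Lambda},\qquad a=\frac{\sqrt\Lambda}{\vartheta}.$$
The hypothesis ensures that $Da^2s\le1$, and in particular $s\le1/(24k)$. For $x\in\mathcal X$, define the set of approximate outer normals
$$T_x=\{u\in\mathbb B:\langle u,y-x\rangle\le s\ \text{ for all }y\in\mathcal X\}.$$
It is compact and convex, and it contains $0$. Let $\Sigma$ be the set of $x$ for which $T_x$ is not contained in the closed $\vartheta$-neighborhood of any $k$-dimensional linear subspace. If $k=d$, then $\Sigma$ is empty.

*Step 1: $\Sigma$ has small mass.* Suppose that $n=k+1\le d$, and fix $x\in\Sigma$. Choose $u_1,\dots,u_n\in T_x$ spanning a parallelepiped of maximal volume. By maximality, each $u_i$ has distance greater than $\vartheta$ from the span of the others.

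Let $\mathbf Z$ be as in (F4), and put $w_i=\mathbf Z^{\rm T}u_i$. The distance of $w_i$ from the span of the other $w_j$ is distributed as the corresponding distance for $u_i$, multiplied by $|\mathcal N(0,1)|$. Also $\mathbb E\sum_i|w_i|^2\le n^2$. Hence, with probability at least $1/2$, all these distances are at least $\vartheta/(4n)$ and all $|w_i|\le2n$.

On this event, a vector of length at most $\vartheta'=\vartheta/(8n^2)$ has coordinates of absolute value at most $1/(2n)$ in the basis $(w_i)$. So $\operatorname{conv}(0,w_1,\dots,w_n)$ contains the ball of radius $\vartheta'$ about $\sum_iw_i/(2n)$. Say that $\mathbf Z$ *detects* $x$ if $\mathbf Z^{\rm T}T_x$ contains a ball of radius $\vartheta'$ whose center has norm at most $n$. We have shown that each $x\in\Sigma$ is detected with probability at least $1/2$.

Now fix $\mathbf Z$, a convex body $K\subset\mathcal X$, and $x_0\in K_{\mathbf Z}$. Consider the slice $S=\{t\in\mathbb R^n:x_0+\mathbf Zt\in K\}$. Take a $\vartheta'/2$-net of the ball of radius $n$ in $\mathbb R^n$, with at most $(5n/\vartheta')^n$ points. For each net point $w$, choose a maximizer $t_w$ of $\langle w,\cdot\rangle$ on $S$.

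Suppose that $t\in S$ and $x=x_0+\mathbf Zt$ is detected. Then $\mathbf Z^{\rm T}T_x$ contains the ball of radius $\vartheta'/2$ about some net point $w$. By the definition of $T_x$,
$$s\ge\langle w,t_w-t\rangle+\tfrac12\vartheta'|t_w-t|\ge\tfrac12\vartheta'|t_w-t|.$$
The detected part of $S$ therefore has volume at most $(5n/\vartheta')^n(4s/\vartheta')^n$. Integrate over $x_0$ and $\mathbf Z$, and apply (F4) with radius $n/D$. This gives
$$\operatorname{vol}(\Sigma\cap K)\le(Cn^5Ds/\vartheta^2)^n\operatorname{vol}\{K+(n/D)\mathbb B\}.$$
By Lemma A1,
$$\Pi^*(\Sigma)\le(Ck^8\rho^2\Lambda D\sigma)^{k+1}.\tag{A4}$$

*Step 2: the remaining directions contribute little.* Define
$$M(x)=\mathbb E\sup_{u\in T_x}\exp\{a\langle Z,u\rangle-a^2|u|^2/2\}.$$
This is the Wills functional of $aT_x$ [19]. Let $K\subset\mathcal X$ be a convex body, and put $b=as$ and $\omega(y)=\operatorname{dist}(y,K)/b$.

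For $x\in K$, $y=x+bZ$ and $u\in T_x$, we have $\langle y-x,u\rangle\le b\omega(y)|u|+s$. The exponent in $M(x)$ is thus at most $1+\omega^2/2-(\omega-a)_+^2/2$. By (F2),
$$\int_KM\le e\int_{\mathbb R^d}e^{-(\omega-a)_+^2/2}dy=e\,\mathbb E\operatorname{vol}\{K+b(a+\xi)\mathbb B\}.$$
Since $Db(a+\xi)\le1+\xi$, Lemma A1 and Markov's inequality give
$$\Pi^*(M>e^\Lambda)\le Ce^{-\Lambda}.\tag{A5}$$

Fix $x\notin\Sigma$ with $M(x)\le e^\Lambda$. Let $E$ be a $k$-dimensional subspace whose $\vartheta$-neighborhood contains $T_x$. We use the subscripts $E$ and $\perp$ for the two orthogonal components. Put $W=\sup_{u\in T_x}\langle Z_\perp,u\rangle\ge0$.

In $M(x)$, choose $u$ to be a maximizer for $W$, which depends only on $Z_\perp$, and integrate over $Z_E$. This gives
$$e^\Lambda\ge\mathbb Ee^{aW-a^2\vartheta^2/2}\ge e^{a\mathbb EW-\Lambda/2}.$$
Hence $W\le3\Lambda/a=1/(8k\rho)$ with probability at least $1/2$.

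*Step 3: the local conductance at $x$.* If $u\in T_x$ is a unit vector, then $u\in\mathcal X$, so $\langle u,x\rangle\ge1-s$. Consequently,
$$\langle u,x_E\rangle\ge1-s-\vartheta\rho\ge1-\frac1{12k}.$$
Let $v=-x_E/|x_E|$. If $x_E=0$, then $T_x$ contains no unit vector, and we let $v$ be any unit vector of $E$. Let $\mathcal C\subset E$ be the circular cone about $v$ with $\sin\theta=\{1-1/(2k)\}/\rho$.

Every $z\in\mathcal C$ can be written as $t(v+w)$ with $t\ge|z|$ and $|w|\le\sin\theta$. Thus $\langle z,u\rangle\le-5|z|/(12k\rho)$ for every unit vector $u\in T_x$. By (F3) and independence, the event
$$Z_E\in\mathcal C,\qquad\tfrac12\le|Z_E|\le2\sqrt k,\qquad W\le\frac1{8k\rho}$$
has probability at least $ck^{-1/2}\rho^{1-k}$. On this event, $\langle Z,u\rangle\le0$ for unit vectors $u\in T_x$, and $\sigma\langle Z,u\rangle\le s$ for all $u\in T_x$.

These inequalities imply that $x+\sigma Z\in\mathcal X$. Indeed, let $u$ be any unit vector, and put $g=\max_{y\in\mathcal X}\langle u,y-x\rangle\ge0$. If $g\le s$, then $u\in T_x$ and $\sigma\langle Z,u\rangle\le0\le g$. If $g>s$, then $su/g\in T_x$, and again $\sigma\langle Z,u\rangle\le g$.

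Therefore $\ell(x)\ge ck^{-1/2}\rho^{1-k}$. Together with (A4) and (A5), this proves part (ii). □

### B.2. Proof of Lemma 2

By Lemma 1(i), we may assume that $\eta\ge e^{-\Lambda}$. Put $\Delta=\sigma/\sqrt\Lambda$ and $t=2\sigma\sqrt\Lambda\le1/(2D)$, and fix a bounded function $F$. We compare $F$ with $\tilde F(x)=F\{(1-t)x\}$. Contraction toward the center is also used in [10,13].

*Step 1: overlap.* Let $x,x'\in\mathcal X$ satisfy $|x-x'|\le\Delta$ and $\ell(x)\ge e^{-\Lambda}/2$. The vectors $(x-x')/\sigma$, $\sigma\nabla U(x)$ and $\sigma\nabla U(x')$ have norm at most $\Lambda^{-1/2}$. Outside an event of probability $4e^{-9\Lambda/2}\le\ell(x)/2$, their inner products with $Z$ are at most $3$, and $|Z|\le\sqrt d+3\sqrt\Lambda$.

Suppose that these bounds hold and that $y=x+\sigma Z\in\mathcal X$. Since $\mathcal B(y,\cdot)\le L|y-\cdot|^2/2$, inequality (A2) shows that $p(x,y)$ and $p(x',y)$ are both at least $c\varphi_\sigma(y-x)$. By (A3),
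$$\{F(x)-F(x')\}^2\le C\{\Gamma(x)+\Gamma(x')\}/\ell(x).\tag{A6}$$

*Step 2: contraction.* Let $0\le u\le t$. Then $\mathcal X-(1-u)x\supset(1-u)(\mathcal X-x)+u\mathbb B$. Moreover, $\gamma\{(1-u)A\}\ge(1-u)^d\gamma(A)\ge\gamma(A)/2$ for every Borel set $A$. With (F1), this gives
$$\ell\{(1-u)x\}\ge\ell(x)/2,\qquad\text{and}\qquad\ell\{(1-t)x\}\ge1/2\ \text{ if }\ell(x)\ge e^{-\Lambda}.\tag{A7}$$
A change of variables gives $\int\Gamma\{(1-u)x\}\,\Pi^*(dx)\le C\mathcal E(F)$, since $(1-u)^{-d}e^{uH}\le C$.

Divide the segment from $x$ to $(1-t)x$ into $\lceil2\rho\Lambda\rceil$ equal pieces, each of length at most $\Delta$. When $\ell(x)\ge\eta$, apply (A6) and (A7) to each piece. The Cauchy–Schwarz inequality and integration over $x$ give
$$\int(F-\tilde F)^2d\Pi^*\le\frac{C\rho^2\Lambda^2}{\eta}\mathcal E(F)+4c_0\delta\|F\|_\infty^2.\tag{A8}$$

*Step 3: isoperimetry.* By (A6) and (A7), Lemma A2 applies to $\tilde F$ with
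$$g(x)=C\,\Gamma\{(1-t)x\}^{1/2}+2\|F\|_\infty I\{\ell(x)<e^{-\Lambda}\}.$$
Here $A=1+\sqrt\Lambda/(\psi\sigma)\le2\rho\sqrt\Lambda\,e^{\Lambda/8}$. By Lemma 1(i) and the choice of $C_0$,
$$\operatorname{Var}_{\Pi^*}\tilde F\le CA^2\mathcal E(F)+e^{-\Lambda/2}\|F\|_\infty^2.$$
For small $c_0$, this inequality and (A8) verify the hypothesis of Lemma A3 with $\alpha=C\{\Lambda/(\psi\sigma)^2+\rho^2\Lambda^2/\eta\}$. □

### B.3. Proof of Lemma 3

Let $\nu=\Pi^{*,\lambda}/\Pi^{*,\lambda}(\mathcal X)$ if $\lambda>0$, and $\nu=\Pi^*$ if $\lambda=0$. Then $\nu$ agrees with $\Pi^*$ on $\mathcal X$. Extend $g$ by zero. The transition operator $P$ is self-adjoint on $L^2(\nu)$ with spectrum in $[0,1]$, so
$$\mathrm{Id}-P\preceq\mathrm{Id}-P^n\preceq n(\mathrm{Id}-P)\qquad(n\ge1).$$

Suppose that the mixing time $n$ is finite. Then $\int g\,d\mathbb P^n\le2\varepsilon\|g\|_\infty$, which forces $n\ge1$. Since $1+g\ge1/2$ on $\mathcal X$,
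$$\langle1_{\mathcal X},P1_{\mathcal X^c}\rangle\le\langle1_{\mathcal X},P^n1_{\mathcal X^c}\rangle\le2\mathbb P^n(\mathcal X^c)\le2\varepsilon I(\lambda>0).$$
It follows that $\langle g,(\mathrm{Id}-P)g\rangle\le\mathcal E(g)+2\varepsilon\|g\|_\infty^2I(\lambda>0)$. Because $g$ has mean zero, it also follows that $\langle1_{\mathcal X},P^ng\rangle=-\langle P^n1_{\mathcal X^c},g\rangle\ge-2\varepsilon\|g\|_\infty$. Hence
$$2\varepsilon\|g\|_\infty\ge\langle1_{\mathcal X}+g,P^ng\rangle\ge\|g\|_2^2-n\{\mathcal E(g)+2\varepsilon\|g\|_\infty^2I(\lambda>0)\}-2\varepsilon\|g\|_\infty.$$
Rearranging, and using $4\varepsilon\|g\|_\infty\le\|g\|_2^2/2$, proves the lemma. □

### B.4. Proof of Theorem 1

For large $C_0$, both step sizes lie in the range of Lemma 2. Take $\eta=c\delta$ in part (i), and $\eta=ck^{-1/2}\rho^{1-k}$ in part (ii). In each case Lemma 1 gives $\Pi^*(\ell<\eta)\le c_0\delta$. By Lemma 2, Algorithm R has error at most $\varepsilon/2$ at a time $n$ satisfying the stated bound.

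Couple Algorithms R and P until the latter first leaves $\mathcal X$. The law of Algorithm R remains $\beta$-warm. By reversibility, the chains separate within $n$ steps with probability at most $n\beta\nu(\mathcal X^c)$, with $\nu$ as in Section B.3. This tends to zero as $\lambda\downarrow0$, by dominated convergence. □

### B.5. Proof of Theorem 2

Constants in this proof may depend on $\rho_*$ and $H_*$. The density of $\Pi^*$ is within a factor $e^{2H}$ of the uniform density. For every $h$ and $\lambda$,
$$p(x,y)\le\phi_h(y\mid x)\le e^H\varphi_\sigma(y-x)\qquad(x,y\in\mathcal X).\tag{A9}$$
Put $\kappa=1-1/\rho_*$ and $j=\min(\lfloor k^*\rfloor,d-1)$. Then $\mathcal T/\rho\le\rho^j\le\mathcal T$ and $j\le C\log(d/\delta)\le C\Lambda$.

On any body, conditioning $\Pi^*$ on a set of mass $1/2$ gives a $2$-warm start with mixing time at least one. The claim is therefore trivial if $\mathcal T\le C\rho^2\Lambda^2$. In particular, we may assume that $j\ge2$.

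*Step 1: the body.* Write $x=(y,z,w)\in\mathbb R^{d-j}\times\mathbb R^{j-1}\times\mathbb R$. Put $\rho_0=\rho^{1-1/j}$ and $\sin\theta=1/\rho_0$, and define
$$\mathcal M=\{(y,z):|y|\sin\theta+|z|\cos\theta\le1\},\qquad\mathcal X=(\mathcal M\times\mathbb R)\cap\mathbb B(0,\rho).$$
This body satisfies Assumption 2. It has a ridge of codimension $j$ at $|y|=\rho_0$, $z=0$. Note that $\cos^2\theta\ge\kappa$ and $w_0^2:=\rho^2-\rho_0^2\ge2\kappa\rho^2/j$.

Under the uniform law on $\mathcal M$, the depth $\zeta=1-|y|\sin\theta$ has the $\mathrm{Beta}(j,d-j)$ distribution. Let $\mathcal M_q=\mathcal M\cap\{\zeta\le q\}$ and $q_0=\min(1,2j/d)$. By Markov's inequality, $\mathcal M_{q_0}$ has at least half the volume of $\mathcal M$. The ratio $\operatorname{vol}(\mathcal M_q)/q^j$ is nonincreasing in $q$.

On $\mathcal M$ we have $|y|^2+|z|^2\le\rho_0^2(1-2\zeta+\zeta^2/\cos^2\theta)$. So for $q\le\min(q_0,2\kappa)$, the set $A_q=\mathcal M_q\times[-w_0,w_0]$ lies in $\mathcal X$. Since $\operatorname{vol}\mathcal X\le2\rho\operatorname{vol}\mathcal M$,
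$$\Pi^*(A_q)\ge c_2\,j^{-1/2}(q/q_0)^j.\tag{A10}$$

*Step 2: the parameters.* Let $a=32\delta$ in case (i), and $a=32\delta\rho^j$ in case (ii). In case (ii), formula (3) gives $\mathcal T\le(d\rho)^2\delta^{-1/4}\le2\varepsilon^{-3/4}$, so $a\le32\varepsilon^{1/4}$. In both cases, a small enough $\varepsilon_0$ ensures that $a\le1/\beta$ and $a\sqrt j\le c_2$.

Set $q=q_0(a\sqrt j/c_2)^{1/j}\le q_0$. Since $j\le k^*$ and $\delta^{1/k^*}/d=\rho^{-k^*/2}$,
$$q\le Cj\rho\,\mathcal T^{-1/2}.\tag{A11}$$
If $q>2\kappa$, we are in the trivial case. Otherwise, (A10) allows us to choose $A\subset A_q$ with $\Pi^*(A)=a$.

*Step 3: long steps are trapped.* Suppose that $\sigma\ge\sqrt j\,\rho q$, and let $x\in A$. Let $N$ be the component of $Z$ in the direction $-y/|y|$, and let $Z'$ be its $z$-component. The event $x+\sigma Z\in\mathcal X$ implies
$$|z/\sigma+Z'|\le(N+b)\tan\theta,\qquad b=j^{-1/2}.$$
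Among balls of a given radius, the centered one has the largest Gaussian measure. A shift of $N$, Hölder's inequality and (F3) therefore give
$$\ell(x)\le\mathbb E\big[I(|Z'|\le N\tan\theta)\,e^{bN-b^2/2}\big]\le(\sin^{j-1}\theta)^{1-1/j}e^{(j-1)b^2/2}\le2\rho^{3-j}.$$

Take $g=(\beta/2)(1_A-a)$. It takes values in $[-1/2,\beta-1]$, and $\|g\|_2^2\ge\beta^2a/8\ge8\varepsilon\|g\|_\infty$. By (A9), $\mathcal E(g)\le C\beta^2a\rho^{3-j}$. Lemma 3 gives
$$\tau\ge\frac{c}{\rho^{3-j}+(\varepsilon/a)I(\lambda>0)}\ge c\rho^{j-3}\ge c\rho^{-4}\mathcal T.$$

*Step 4: short steps diffuse slowly.* Suppose that $\sigma<\sqrt j\,\rho q$. Under the uniform law on $\mathcal X$, the density of $w$ is even and is largest at zero. We claim that it is at most $C_1j$.

If $j/d\le\kappa$, then $A_{q_0}\subset\mathcal X$, so the density is at most $1/w_0$. Otherwise, we use that $\mathcal X$ contains the two cones of height one over its section at $w=0$. The density is then at most $d/2\le j/(2\kappa)$. This proves the claim.

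Let $g_0=\max\{-\tfrac14,\min(\tfrac14,C_1jw)\}$ and $g=g_0-\int g_0\,d\Pi^*$. The function $g_0$ takes each of its extreme values with uniform probability at least $1/4$. Thus $\|g\|_2^2\ge c$ and $\|g\|_\infty\le1/2$. By (A9) and (A11),
$$\mathcal E(g)\le Cj^2\sigma^2\le Cj^5\rho^4/\mathcal T.$$
In case (ii), we also have $\varepsilon\le2/\mathcal T$. For small $\varepsilon_0$, Lemma 3 gives $\tau\ge c\mathcal T/(j^5\rho^4)$. Steps 3 and 4 together cover every step size. □

### B.6. Proof of Corollary 1

The lower bound is Theorem 2. For the upper bound, apply Theorem 1(ii) with $k=\min\{d,\max(1,\lfloor k^*\rfloor)\}\le C\Lambda$, using $\psi\ge1/\rho$ and $D\le Cd$. We have $\rho^{k+1}\le\rho^2\mathcal T$.

If $k<d$, then $d^2\delta_k^{-2}\le d^2\delta^{-2/k^*}=\mathcal T$. If $k=d$, then $d^2\delta_k^{-2}=d^2\le C\rho^d=C\mathcal T$. □

### B.7. Proof of Theorem 3

Write $\mu=\Pi^{*,\lambda}$ and $\omega=D\operatorname{dist}(\cdot,\mathcal X)$, so that $V=U+\omega^2/2$. The function $V$ is convex, its gradient is $2D^2$-Lipschitz, and $|\nabla V|\le D(1+2\omega)$.

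*Step 1: the penalized target.* Let $\hat y$ be the projection of $y$ onto $\mathcal X$. Convexity gives $U(y)\ge U(\hat y)-\omega(y)$. By (A1), the integral of $e^{-U(\hat y)}$ over $\{\omega\le u\}$ is at most $e^{2u}\int_{\mathcal X}e^{-U}$. Hence
$$\int e^{-V+\omega^2/8}\le e^2\int e^{-U(\hat y)-\omega^2/4}dy\le C\int_{\mathcal X}e^{-U}.$$
It follows that $\mu(\mathcal X)\ge c_3$ for an absolute constant $c_3$, and that $\int e^{\omega^2/8}d\mu\le C$.

Two log-concave laws at total variation distance at most $1-c_3$ have Cheeger constants that agree up to a factor depending only on $c_3$ [22, Theorem 5.5]. Thus $\psi(\mu)\ge c\psi$.

*Step 2: proposals stay near the current level set.* For a convex body $K$, fact (F2) gives
$$\int_K\mathbb E\,e^{\operatorname{dist}(x+\sigma Z,K)^2/(4\sigma^2)}dx\le\mathbb E\operatorname{vol}(K+\sqrt2\,\sigma\xi\mathbb B).$$
Apply this to $K=\{V\le t\}$ and integrate against $e^{-t}dt$. On the left, keep only $t\in[V(x),V(x)+1]$. On the right, convexity gives $\{V\le t\}+a\mathbb B\subset\{V-a|\nabla V|\le t\}$. With
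$$J(x)=\mathbb E\exp\frac{\operatorname{dist}(x+\sigma Z,\{V\le V(x)+1\})^2}{4\sigma^2},$$
we obtain
$$\int J\,d\mu\le C\,\mathbb E\int e^{\sqrt2\sigma\xi|\nabla V|}d\mu\le C\,\mathbb Ee^{\xi^2/4}\int e^{2\sigma^2|\nabla V|^2}d\mu\le C.$$
The last inequality uses $2\sigma^2|\nabla V|^2\le1+\omega^2/8$. Therefore the set $\Omega=\{J\le e^\Lambda,\ \omega\le3\sqrt\Lambda\}$ satisfies $\mu(\Omega^c)\le Ce^{-\Lambda}$.

*Step 3: acceptance.* Let $x\in\Omega$, so that $\sigma|\nabla V(x)|\le7/\sqrt\Lambda$. With probability at least $4/5$, the point $y=x+\sigma Z$ satisfies $|\langle\nabla V(x),y-x\rangle|\le1$ and lies within $3\sigma\sqrt\Lambda$ of a point $y'$ with $V(y')\le V(x)+1$. On this event, $\mathcal B(y',x)\le23$.

The nonnegative function $\mathcal B(\cdot,x)$ has a $2D^2$-Lipschitz gradient, so $|\nabla\mathcal B|\le2D\sqrt{\mathcal B}$ and $\sqrt{\mathcal B}$ is $D$-Lipschitz. It follows that $\mathcal B(y,x)\le C$ and $\sigma|\nabla V(y)|\le C$. By (A2), $p(x,y)\ge c\varphi_\sigma(y-x)$ on the event.

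If $x,x'\in\Omega$ and $|x-x'|\le\sigma$, the densities $\varphi_\sigma(\cdot-x)$ and $\varphi_\sigma(\cdot-x')$ have overlap at least $3/5$. Removing the two exceptional events leaves at least $1/5$. Hence $\int\min\{p(x,y),p(x',y)\}\,dy\ge c$.

*Step 4: conclusion.* By (A3), Lemma A2 applies to any bounded $F$ with $\Delta=\sigma$ and $g=C\sqrt\Gamma+2\|F\|_\infty1_{\Omega^c}$. Writing $\mathcal E_\lambda$ for the Dirichlet form of Algorithm P, we get
$$\operatorname{Var}_\mu F\le C\{1+(\psi\sigma)^{-2}\}\mathcal E_\lambda(F)+e^{-\Lambda/2}\|F\|_\infty^2.$$
The initial law is at most $(\beta/c_3)\mu$. Lemma A3, applied with $(\beta/c_3,\,c_3\varepsilon)$, gives $\|\mathbb P^n-\mu\|_{\rm TV}\le c_3\varepsilon/2$ for the stated $n$.

Each run therefore ends in $\mathcal X$ with probability at least $c_3/2$. Conditionally on this event, its last state is within $\varepsilon$ of $\mu(\cdot\mid\mathcal X)=\Pi^*$. □
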